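# Separated Router/Query Surrogates Are Consistent When Correctly Decoded

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning-to-Defer with advice, a system picks an expert together with the information this expert receives. Montreuil et al. proved that the *separated* surrogate, a product of router and query losses, routes inconsistently, and they attributed the failure to separation itself. We ask whether training loses the Bayes decision or the decoder merely fails to read it. For the standard losses, the decoder is at fault. Each query head records the factor by which the router misjudges its expert, and a closed-form correction restores consistency without retraining. For any number of experts and sources, we prove a small-loss $\mathcal H$-consistency bound and determine its best uniform constant. The cross-entropy surrogate proposed as a replacement admits no bound of this form under any decoder. The correction cannot be abridged: a deterministic decoder that skips one query head is no better, in the worst case, than the uncorrected rule. Moreover, every convex surrogate needs as many scores to choose the expert as to choose the expert and the advice. Finally, we characterize the separated surrogates that some decoder can repair.

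## 1. Introduction

A system that routes inputs among experts often also decides which documents, tools or features the chosen expert may use. Montreuil et al. (2026a) formalize this as *Learning-to-Defer with advice*. Conditional costs form a table with one row per expert and one column per advice action, and the Bayes policy executes the smallest entry.

The obvious training objective multiplies a router loss by a query loss for each expert. After the query heads are fitted, the router ranks each row by a summary $F$ of the whole row, which can disagree with the row minimum. Theorem 6 of Montreuil et al. turns this into inconsistency for a broad family. They conclude that the separated structure must be abandoned, and they train an augmented classifier over all pairs.

That theorem concerns a loss together with one decoding rule, in which the router score alone selects the expert. Its proof leaves a question open: *do the trained scores still determine the Bayes decision?* We show that they do, for the very losses used in the counterexample. The router learns $F$, while each query head learns the shape of its row, and hence the ratio of $F$ to the row minimum. The main difficulty is to control the resulting correction away from the optimum. The loss need not be jointly convex, and the router can give a query head arbitrarily little weight.

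**Contributions.**

– We give a corrected decoder for separated surrogates with convex, log-concave potentials. We prove a small-loss $\mathcal H$-consistency bound with the best constant valid for all problem sizes (Sections 4.1–4.2, Theorem 4, Corollary 5).

– We show that the augmented comp-sum surrogates with $\tau<2$, which include cross-entropy, have no small-loss bound (Section 4.2, Proposition 6).

– We find the exact worst-case regret of deterministic decoders that read only some heads, and the exact number of scores a convex surrogate needs for routing alone (Section 4.3, Theorems 7 and 8).

– We characterize the repairable separated surrogates, without convexity, smoothness or symmetry assumptions (Section 4.4, Theorem 9).

## 2. Related Work

Consistent surrogates for Learning-to-Defer go back to Mozannar & Sontag (2020), and $\mathcal H$-consistency bounds to Awasthi et al. (2022). The closest results to ours all fix the decoder. Montreuil et al. (2026a) prove the inconsistency above. Their revised version (2026b) covers logistic and exponential products and characterizes the row summaries that preserve Bayes routing. Laha et al. (2025) characterize consistent product surrogates for treatment regimes under stagewise argmax. Ni et al. (2019) find a related obstruction for sign-decoded rejectors. Both versions of Montreuil et al. bound the true excess risk of their cross-entropy objectives by the square root of the surrogate excess.

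Several of our tools are borrowed. Inverting a minimizer to recover conditional quantities is the inverse-link principle (Zhang, 2004; Reid & Williamson, 2010). Greedy decoding is known to fail for label trees and classifier chains (Beygelzimer et al., 2009; Zhuo et al., 2020), where estimating and searching the joint probabilities succeeds (Dembczyński et al., 2010). Sum-zero losses are due to Lee et al. (2004), with cost-sensitive bounds by Pires et al. (2013). Foster & Krishnamurthy (2021) proved small-loss bounds for per-action log-loss regression and their failure for least squares. These quantitative results do not cover products of losses.

Theorem 9 applies the level-set viewpoint of indirect elicitation (Finocchiaro et al., 2021). Theorem 8 extends the approximate-subgradient argument of Ramaswamy & Agarwal (2016) to routing, whose decision regions are not convex.

## 3. Preliminaries

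**Deferral with advice.** There are $J\ge2$ experts and $K\ge1$ sources. Put $n=K+1$, $N=Jn$ and $\Pi=[J]\times\{0,\dots,K\}$. An example has an input $X$ and a cost table $c\in[0,C]^\Pi$. Write $m(x)=\mathbb E[c\mid X=x]$, and $m_j$ for row $j$ of a table $m$. A policy $\pi$ has risk $\mathcal E(\pi)=\mathbb E[m_{\pi(X)}(X)]$. The Bayes risk is $\mathcal E^\star=\mathbb E[\min m(X)]$.

**Separated surrogates.** A score $s=(r,q_1,\dots,q_J)$ consists of a router score and $J$ query scores. Given nonnegative potentials $\Psi_j$ and $\varphi_k$, set

$$\Phi(s;c)=\sum_{(j,k)\in\Pi}c_{j,k}\,\Psi_j(r)\,\varphi_k(q_j). \tag{1}$$

The conditional risk is $\Phi(s;m)$. Define the conditional excess and the profile of a row $u$ by

$$\operatorname{exc}(s;m)=\Phi(s;m)-\inf_{s'}\Phi(s';m),\qquad F(u)=\inf_q\sum_k u_k\varphi_k(q).$$

**Definition 1 (Log-concave separated surrogate).** *The scores $r\in\mathbb R^J$ and $q_j\in\mathbb R^n$ each sum to zero, $\Psi_j(r)=\Psi(r_j)$, and $\varphi_k(q)=\varphi(q_k)$. The functions $\Psi,\varphi:\mathbb R\to(0,\infty)$ are convex, log-concave and differentiable, with positive derivatives.*

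Both $\log(1+e^t)$ and $e^t$ qualify. For $J=2$ and $K=1$, writing $r=(-t_r,t_r)$ and $q_j=(-t_j,t_j)$ gives exactly the logistic and exponential products of Montreuil et al. Sections 4.1–4.3 use Definition 1 unless another surrogate is specified.

**Decoders and consistency.** A *decoder* maps scores to $\Pi$. The *standard decoder* takes $j=\arg\max_l r_l$ and then $k=\arg\max_l q_{j,l}$. Ties go to the smallest index. A decoder is *Fisher consistent* if, for every table with positive entries, it sends every minimizer of $\Phi(\cdot;m)$ to a smallest entry of $m$.

For a class $\mathcal H$ of measurable score functions, let $\Delta_\Phi$ and $\Delta_\ell$ be the surrogate and true best-in-class excess risks, each plus its minimizability gap. Equivalently, each is the risk minus the expected pointwise infimum over $\mathcal H$. We call $\mathcal H$ *complete* if it realizes every score at every input. In that case $\Delta_\Phi(s)=\mathbb E[\operatorname{exc}(s(X);m(X))]$.

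## 4. Decoder Design and Its Limits

### 4.1. The Query Head Records the Router's Error

The *distortion* of a positive row is $d(u)=F(u)/\min u$. The router compares the values $F(m_j)$, whereas Bayes compares $F(m_j)/d(m_j)$. Distortion is invariant under scaling of the row, and the row up to scale is what a query head learns.

Let $b_\varphi=\varphi/\varphi'$ and $b_\Psi=\Psi/\Psi'$. Both are nondecreasing by log-concavity. Define

$$B(q)=\sum_k b_\varphi(q_k),\qquad D(q)=\varphi'(\max q)\,B(q),\qquad S_{j,k}=\Psi'(r_j)\,\varphi'(q_{j,k})\,B(q_j).$$

**Lemma 2 (Implied cost table).** *Every score $s$ minimizes $\Phi(\cdot;\widehat m)$ for the table $\widehat m_{j,k}=1/S_{j,k}$. Row $j$ of this table has distortion $D(q_j)$.*

The proof is in Appendix A.1. Any Fisher-consistent decoder must therefore maximize $S$, so the following rule is forced up to ties.

**Definition 3 (Corrected decoder).** *The corrected decoder returns $\widehat\pi(s)=(\hat\jmath,\hat k)$, where*

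$$\hat\jmath=\arg\max_j\ \Psi'(r_j)\,D(q_j),\qquad \hat k=\arg\max_k\ q_{\hat\jmath,k}.$$

Each query head passes one number to the router, and the advice rule is unchanged. For the binary logistic surrogate, the rule selects expert 2 exactly when

$$t_r+\log D_2-\log D_1>0,\qquad D_j=\log(1+e^{|t_j|})+e^{|t_j|}\log(1+e^{-|t_j|}). \tag{2}$$

For exponential potentials, it maximizes $r_j+q_{j,k}$. In that case (1) is the sum-zero exponential loss on pairs, written in different coordinates.

### 4.2. The Corrected Decoder Is Consistent

Lemma 2 concerns exact minimizers. Our main result controls every score, including those at which some query head is almost ignored by the loss. Set

$$\gamma=\varphi(0)\,\Psi'(0)\,\inf_t b_\Psi(t).$$

**Theorem 4 (Sharp excess-risk transfer).** *For all $J,K$, every score $s$ and every nonnegative table $m$,*

$$\gamma\left(\sqrt{m_{\widehat\pi(s)}}-\sqrt{\min m}\right)^2\le\operatorname{exc}(s;m). \tag{3}$$

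*For every $\gamma'>\gamma$, there are $J,K$ for which no decoder satisfies (3) with $\gamma'$ in place of $\gamma$.*

The proof is in Appendix A.2. Log-concavity lets us lower the weight on the executed pair and raise it on the Bayes pair, without raising any other weight. The remaining entries of the table, however large, then play no role.

Exponential potentials give $\gamma=1$. For logistic potentials, $b_\Psi=\Psi/(1-e^{-\Psi})$ increases from $1$, so $\gamma=\frac12\log2$.

**Corollary 5 (Small-loss $\mathcal H$-consistency).** *If $\gamma>0$ and $\mathcal H$ is complete, then every $s\in\mathcal H$ satisfies*

$$\Delta_\ell(\widehat\pi\circ s)=\mathcal E(\widehat\pi\circ s)-\mathcal E^\star\le2\sqrt{\frac{\mathcal E^\star\,\Delta_\Phi(s)}{\gamma}}+\frac{\Delta_\Phi(s)}{\gamma}. \tag{4}$$

The proof is in Appendix A.3. In particular, the logistic and exponential separated surrogates are Bayes consistent under the corrected decoder. The bound does not involve $J$, $K$ or $C$, and it becomes linear when $\mathcal E^\star=0$.

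**Comparison with the augmented surrogate.** Montreuil et al. (2026a) use

$$\Phi^\tau_{\rm aug}(s;c)=\sum_{i\in\Pi}(\max c-c_i)\,f_\tau(p_i),\qquad p=\operatorname{softmax}(s).$$

Here $f_\tau(p)=(p^{\tau-1}-1)/(1-\tau)$ and $f_1=-\log$ (Mao et al., 2023). For $\tau<2$, their bound has order $\sqrt{\Delta_\Phi}$. Constants change when a loss is rescaled, so the meaningful comparison with (4) is the exponent at small Bayes risk.

**Proposition 6 (No small-loss bound for the augmented surrogate).** *Let $\tau\in[0,2)$ and $\delta\in(0,1)$. For every decoder, there are a deterministic table with Bayes risk zero and a score whose true excess is at least $C\delta$, while its $\Phi^\tau_{\rm aug}$-excess is at most $9C\delta^2/(2-\tau)$.*

The proof is in Appendix A.4. An expensive unused entry, which misleads the standard decoder, also makes the augmented weights of the good pairs nearly equal. No change of decoder removes this second effect. The proposition does not cover $\tau\ge2$, where the losses are nonconvex and have linear bounds with constants growing in $N$.

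### 4.3. Routing Needs Every Query Head

The standard decoder reads one query head, and the corrected decoder reads all $J$. Could a short list of promising experts suffice?

An *$h$-head decoder* sees $r$ and then adaptively reads at most $h$ of the vectors $q_j$. Its *worst-case regret* is the supremum of its excess cost over positive tables in $(0,C]^\Pi$ and their exact surrogate minimizers. Let

$$\Lambda=\sup_{u\in(0,C]^n}\left\{\frac{F(u)}{n\varphi(0)}-\min u\right\}.$$

**Theorem 7 (Exact price of skipping a head).** *We have $\Lambda>0$. The least worst-case regret of a deterministic $h$-head decoder is $\Lambda$ for every $1\le h\le J-1$, and $0$ for $h=J$. The standard decoder attains $\Lambda$. Randomized decoders have worst-case expected regret at least $(1-h/J)\Lambda$. For logistic $\varphi$ and $K=1$,*

$$\Lambda=C\log_4(4/3)\approx0.2075\,C.$$

The proof is in Appendix A.5.

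**Could another loss route more cheaply?** Suppose an oracle supplies the best advice once the expert is chosen, so that only the router must be learned. A *convex surrogate with $M$ scores* assigns to each realized table $c$ a convex function $L(\cdot;c):\mathbb R^M\to[0,\infty)$. A map $\chi:\mathbb R^M\to[J]$ is *calibrated for routing* if, for every finitely supported law of $c$, it eventually sends every risk-minimizing sequence to Bayes-optimal experts.

**Theorem 8 (Dimension of routing).** *The smallest $M$ for which a convex surrogate admits a map calibrated for routing is $J(K+1)-1$. The exponential separated surrogate attains this value, and it also recovers the advice.*

The proof is in Appendix A.6. The usual lower-bound method looks for an affine subspace inside one decision region (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). Here it cannot give more than $(J-1)(K+1)$, because moving all rival rows together with the best entry preserves the route. We instead force the subspace to lie in the boundary between two regions.

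### 4.4. Which Separated Surrogates Can Be Repaired?

We now allow arbitrary score sets and nonnegative potentials in (1). Assume only that $F$ is positive on positive rows, and that each level attains its minimum for positive weights. Let $\mathcal D$ be the set of distortions of positive rows, and define

$$\mathcal U(q)=\Big\{u>0:\ q\text{ minimizes }\sum_ku_k\varphi_k\Big\},\qquad \mathcal A(r)=\Big\{a>0:\ r\text{ minimizes }\sum_ja_j\Psi_j\Big\}.$$

**Theorem 9 (Repairable separated surrogates).** *A Fisher-consistent decoder exists if and only if both conditions below hold.*

*(Q) For each $q$, there are $k$ and $d\in\mathcal D$ such that $u_k=\min u=F(u)/d$ for all $u\in\mathcal U(q)$.*

*(R) For each $r$ and each $(d_1,\dots,d_J)\in\mathcal D^J$, a single index $j$ minimizes $a_j/d_j$ for all $a\in\mathcal A(r)$.*

Thus the query head must reveal its distortion, and the router must resolve every comparison that distortions can affect. The distortion need not be constant.

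The next corollary also treats the family of Montreuil et al. (2026a, Eq. 8). There $J=2$ and $K=1$, and costs pass through a continuous, strictly increasing $\nu\ge0$. The router potentials are positive with $\Psi_1'<0<\Psi_2'$. The query potentials are $G(t)\log(1+e^{\mp U(t)})$ with $G>0$. For this family, consistency is required under every law of positive costs.

**Corollary 10.**

*(i) Suppose the distortion is not constant. If finitely many router scores attain all router minima, or finitely many query scores attain all query minima, then no decoder is Fisher consistent.*

*(ii) A member of the family of Montreuil et al. with $G,U$ differentiable and $U'>0$ has a Fisher-consistent decoder if and only if $\nu$ is affine.*

Both results are proved in Appendix A.7. Part (i) shows that training can destroy the decision: a hinge router above logistic query heads cannot be repaired.

## 5. A Worked Example

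We report no new experiments. The synthetic benchmark of Montreuil et al. (2026a) can, however, be evaluated by hand at the population optimum. Its failure region has the table

$$m=\begin{pmatrix}0.38&1.08\\0.50&0.51\end{pmatrix},$$

with logistic profiles $0.8371$ and $0.7000$. The optimal router score is $t_r=\log(0.8371/0.7000)\approx0.179$, so the standard decoder wrongly selects expert 2.

The optimal query scores give $D_1\approx2.203$ and $D_2\approx1.400$. The corrected score (2) is therefore

$$0.179+\log(1.400/2.203)\approx-0.274\approx\log(0.38/0.50).$$

The same three scores now yield the Bayes pair $(1,0)$.

## 6. Conclusion

The standard separated surrogates retain the Bayes decision. Reading it requires one number from every query head, and the resulting policy has a small-loss guarantee that augmented cross-entropy lacks. Our bounds concern population risks and include the minimizability gap, so they do not rank the methods under misspecification. Theorem 9 concerns exact minimizers, a criterion that can be weaker than calibration (Khurana et al., 2025). Rates for repairable surrogates outside Definition 1 remain open.

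## Appendix A. Proofs

Scaling a table changes neither its minimizers for (1) nor its Bayes pairs. We therefore ignore the bound $C$ when only these sets matter. We repeatedly use the identity

$$\inf_s\Phi(s;m)=\inf_r\sum_j\Psi_j(r)F(m_j). \tag{5}$$

Under Definition 1, each level attains its minimum for positive weights. Indeed, a sum-zero vector of large norm has a large positive coordinate, and the potentials tend to infinity at $+\infty$.

### A.1. Proof of Lemma 2

By convexity, $q$ minimizes $\sum_ku_k\varphi(q_k)$ on the sum-zero space if and only if $u_k\varphi'(q_k)$ is constant in $k$. This holds for $u_k=1/\varphi'(q_k)$. For this row, $F(u)=B(q)$ and $\min u=1/\varphi'(\max q)$, so its distortion is $D(q)$.

By scaling, $q_j$ is optimal for $\widehat m_j$, and $F(\widehat m_j)=1/\Psi'(r_j)$. The same first-order condition shows that $r$ is optimal in (5). ■

### A.2. Proof of Theorem 4

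We bound the excess from below by constructing a better score. Write

$$z_{j,k}(s)=\Psi(r_j)\varphi(q_{j,k}),\qquad \omega_{j,k}=\frac{b_\Psi(r_j)\,b_\varphi(q_{j,k})}{B(q_j)}.$$

Then $\Phi(s;m)=\sum_im_iz_i(s)$ and $z_i(s)=\omega_iS_i$.

**Lemma 11 (Exchange of weights).** *If $\lambda\in\mathbb R^\Pi$ satisfies $\sum_i\omega_i\lambda_i=0$, then some score $s'$ satisfies $z_i(s')\le e^{\lambda_i}z_i(s)$ for all $i$.*

**Proof.** The concave function $\log\varphi$ has derivative $1/b_\varphi$. Hence

$$\varphi\big(t+\theta\,b_\varphi(t)\big)\le e^\theta\varphi(t)\qquad(t,\theta\in\mathbb R), \tag{6}$$

and the same holds for $\Psi$. Define

$$\bar\lambda_j=\sum_k\frac{b_\varphi(q_{j,k})}{B(q_j)}\lambda_{j,k},\qquad r_j'=r_j+\bar\lambda_jb_\Psi(r_j),\qquad q'_{j,k}=q_{j,k}+(\lambda_{j,k}-\bar\lambda_j)b_\varphi(q_{j,k}).$$

Each $q_j'$ sums to zero by the choice of $\bar\lambda_j$. Also $\sum_jr_j'=\sum_i\omega_i\lambda_i=0$. Applying (6) to both factors of $z_{j,k}(s')$ proves the claim. ■

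Let $i=(\hat\jmath,\hat k)$ be the decoded pair, and let $i^\star=(j^\star,k^\star)$ be a Bayes pair. Put $a=m_i$ and $a_\star=\min m$. We may assume $a>a_\star$. Then

$$\inf_{\theta\ge0}\big(ae^{-\theta}+a_\star e^\theta\big)=2\sqrt{aa_\star}. \tag{7}$$

**Step 1: a bound at row maxima.** We have $S_i=\max S$. Monotonicity of $\varphi'$ and Jensen's inequality give

$$D(q)\ge\sum_k\varphi(q_k)\ge n\varphi(0).$$

Some $r_j$ is nonnegative, so $S_i\ge\Psi'(0)\,n\varphi(0)$.

If $q_{j,k}=\max q_j$, then $b_\varphi(q_{j,k})\ge B(q_j)/n$, and so $\omega_{j,k}\ge(\inf b_\Psi)/n$. Multiplying the two bounds gives

$$S_i\,\omega_{j,k}\ge\gamma\qquad\text{whenever }q_{j,k}=\max q_j. \tag{8}$$

In particular, $z_i(s)\ge\gamma$.

**Step 2: the case $j^\star\ne\hat\jmath$.** Swap $q_{j^\star,k^\star}$ with the largest coordinate of $q_{j^\star}$. This moves the larger weight onto the smaller cost, so it does not increase the excess. It changes neither $D(q_{j^\star})$ nor the decoded pair. We may therefore assume that (8) applies to both $i$ and $i^\star$.

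Let $\omega=\min(\omega_i,\omega_{i^\star})$ and $\theta\ge0$. Apply Lemma 11 with

$$\lambda_i=-\theta\omega/\omega_i,\qquad\lambda_{i^\star}=\theta\omega/\omega_{i^\star},$$

and all other coordinates zero. Since $m\ge0$ and $S_{i^\star}\le S_i$,

$$\operatorname{exc}(s;m)\ge S_i\Big[a\,\omega_i\big(1-e^{-\theta\omega/\omega_i}\big)-a_\star\,\omega_{i^\star}\big(e^{\theta\omega/\omega_{i^\star}}-1\big)\Big].$$

For $\rho\in[0,1]$, convexity of the exponential gives $1-e^{-\rho\theta}\ge\rho(1-e^{-\theta})$ and $e^{\rho\theta}-1\le\rho(e^\theta-1)$. Thus

$$\operatorname{exc}(s;m)\ge S_i\,\omega\,\big[a+a_\star-ae^{-\theta}-a_\star e^\theta\big].$$

Now (7) and (8) give (3).

**Step 3: the case $j^\star=\hat\jmath$.** Put $t=q_i$, $t_\star=q_{i^\star}$ and $\bar t=(t+t_\star)/2$, so that $\bar t\le t$. By convexity, $\varphi(t_\star)\ge2\varphi(\bar t)-\varphi(t)$. The two entries therefore contribute to the row's query loss at least

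$$(a-a_\star)\varphi(t)+2a_\star\varphi(\bar t).$$

Replace $t$ by $\bar t-\theta b_\varphi(\bar t)$ and $t_\star$ by $\bar t+\theta b_\varphi(\bar t)$. This preserves the sum. By (6) and (7), the infimum of the new contribution is at most $2\varphi(\bar t)\sqrt{aa_\star}$. Using $\varphi(\bar t)\le\varphi(t)$,

$$\operatorname{exc}(s;m)\ge\Psi(r_{\hat\jmath})\Big[(a-a_\star)\varphi(t)-2(\sqrt{aa_\star}-a_\star)\varphi(\bar t)\Big]\ge z_i(s)\big(\sqrt a-\sqrt{a_\star}\big)^2.$$

Since $z_i(s)\ge\gamma$, this proves (3).

**Step 4: optimality of $\gamma$.** Fix $\gamma'>\gamma$. As $b_\Psi$ is nondecreasing, there are $t<0$ and $\eta>0$ with

$$(1+\eta)\varphi(0)\Psi'(0)b_\Psi(t)<\gamma'.$$

Choose $y>0$ with $\varphi(y)=(1+\eta)\varphi(0)\Psi'(0)/\Psi'(t)$. Consider the score

$$r=\Big(t,\tfrac{-t}{J-1},\dots,\tfrac{-t}{J-1}\Big),\qquad q_1=(y,\dots,y,-Ky),\qquad q_2=\dots=q_J=0.$$

The largest entry of $S$ in row 1 is at least

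$$\Psi'(t)K\varphi(y)=(1+\eta)K\varphi(0)\Psi'(0).$$

Every entry in another row equals $(K+1)\varphi(0)\Psi'(-t/(J-1))$. The derivative of a differentiable convex function is continuous. Hence, for large $J$ and $K$, all maximizers of $S$ lie in row 1.

Suppose a decoder satisfies (3) with constant $\gamma'$. By Lemma 2, it returns a maximizer $i$ of $S$ at this score. Consequently

$$z_i(s)\le\Psi(t)\varphi(y)<\gamma'.$$

Take the table with entry $C$ at $i$ and zero elsewhere. The left side of (3) is then $\gamma'C$, while the excess is at most $Cz_i(s)$. This is a contradiction. ■

### A.3. Proof of Corollary 5

Each pair is the unique Bayes pair of some positive table. By (3), it is decoded at a minimizer for that table. Thus $\widehat\pi$ is onto, and completeness gives $\Delta_\ell=\mathcal E-\mathcal E^\star$.

Pointwise, (3) reads $\sqrt{m_{\widehat\pi(s)}}\le\sqrt{\min m}+\sqrt{\operatorname{exc}(s;m)/\gamma}$. Minkowski's inequality in $L^2$ yields

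$$\sqrt{\mathcal E(\widehat\pi\circ s)}\le\sqrt{\mathcal E^\star}+\sqrt{\Delta_\Phi(s)/\gamma}.$$

Squaring gives (4). ■

### A.4. Proof of Proposition 6

List the pairs in any order, and consider the tables $C(0,\delta,1,\dots,1)$ and $C(\delta,0,1,\dots,1)$. For the first, the surrogate is $C[f_\tau(p_1)+(1-\delta)f_\tau(p_2)]$. As $f_\tau$ decreases, its infimum is $C\inf_{0<p<1} g(p)$, where

$$g(p)=f_\tau(p)+(1-\delta)f_\tau(1-p).$$

Since $f_\tau'(p)=-p^{\tau-2}$, we have $|g'(1/2)|\le4\delta$ and $g''\ge2-\tau$. Therefore $g(1/2)-\inf g\le8\delta^2/(2-\tau)$.

By symmetry, a finite score with $p_1=p_2$ close enough to $1/2$ has excess at most $9C\delta^2/(2-\tau)$ under both tables. Whichever pair it decodes to costs at least $C\delta$ under one of them. ■

### A.5. Proof of Theorem 7

Write $\bar F=F/(n\varphi(0))$. Jensen's inequality and the choice $q=0$ give

$$\min u\le\bar F(u)\le\frac1n\sum_ku_k. \tag{9}$$

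For a nonconstant positive row, the first inequality is strict, because the minimum defining $F$ is attained and $\varphi>0$. Hence $\Lambda>0$.

**Upper bounds.** At a minimizer, $F(m_j)\Psi'(r_j)$ is constant in $j$, and $m_{j,k}\varphi'(q_{j,k})$ is constant in $k$. So the standard decoder picks a row $j$ minimizing $F$, and a smallest entry of that row. If $j^\star$ is Bayes optimal, then

$$\min m_j\le\bar F(m_j)\le\bar F(m_{j^\star})\le\min m+\Lambda.$$

The same conditions show that $m$ is proportional to $1/S$. The corrected decoder therefore has regret zero.

**Lower bounds.** Fix $u\in(0,C]^n$ and put $v=\bar F(u)$. Consider tables in which one row $j_0$ is a permutation of $u$ and all other entries equal $v$. All rows have the same profile. Each such table thus has a minimizer with $r=0$ and $q_j=0$ for $j\ne j_0$.

Run a deterministic decoder with $r=0$, answering every read with $0$. It reads a set $H$ of heads and outputs $(j,k)$. If $|H|<J$, choose $j_0\notin H$ and place a largest entry of $u$ in column $k$. The run is unchanged, and by (9) its output costs at least $v$. Its regret is at least $v-\min u$.

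For a randomized decoder, draw $j_0$ and the permutation independently and uniformly, and condition on the decoder's seed. With probability at least $1-h/J$, we have $j_0\notin H$. On that event, the expected cost of the output is at least $v$, again by (9). Regret is always nonnegative, so its expectation is at least $(1-h/J)(v-\min u)$. Taking the supremum over $u$ proves both lower bounds.

**The logistic value.** For $K=1$,

$$F(a,b)=a\log(1+b/a)+b\log(1+a/b),\qquad n\varphi(0)=\log4.$$

By symmetry and monotonicity, take $a\le b=C$. The concave function $F(a,C)/\log4-a$ is stationary when $\log(1+C/a)=\log4$, that is, at $a=C/3$. Its value there is $C\log_4(4/3)$. ■

### A.6. Proof of Theorem 8

The loss $\sum_{j,k}c_{j,k}e^{r_j+q_{j,k}}$ is convex on a space of dimension $(J-1)+JK=N-1$. It is calibrated by Theorem 4.

For the lower bound, suppose $M\le N-2$. Let $L_i$ be the loss of the table that is $0$ at $i$ and $C$ elsewhere. For a positive probability vector $p$ on $\Pi$, put $R_p=\sum_ip_iL_i$. The Bayes experts are the rows containing a largest coordinate of $p$.

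We use the following stability fact. If $p^t\to p$ and $R_{p^t}(\xi_t)-\inf R_{p^t}\to0$, then $(\xi_t)$ is minimizing for $R_p$. This holds because $L_i\ge0$ gives $(1-o(1))R_p\le R_{p^t}\le(1+o(1))R_p$ everywhere.

Fix $p$ with $|p_i-1/N|<1/(8N)$ for all $i$. Choose it so that $p_{1,0}=p_{2,0}$, while all other coordinates are smaller and pairwise distinct.

**Step 1: nearly equal losses with different routes.** For $j=1,2$, approach $p$ by vectors whose only Bayes expert is $j$. Calibration and stability give a minimizing sequence for $R_p$ that is routed to $j$. By convexity, any points on the segments joining the two sequences also form a minimizing sequence.

Bisect the $t$-th segment repeatedly, keeping one endpoint routed to expert 1 and the other routed elsewhere. By continuity of the $L_i$, we obtain $\xi_t,\xi_t'$ with

$$\chi(\xi_t)=1\ne\chi(\xi_t'),\qquad\max_i|L_i(\xi_t)-L_i(\xi_t')|\le1/t.$$

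Calibration at $p$ forces $\chi(\xi'_t)=2$ for large $t$.

**Step 2: a segment on which both experts are optimal.** Let $\varepsilon_t=R_p(\xi_t)-\inf R_p$, which tends to zero. For finite convex functions, every $\varepsilon$-subgradient of a sum is a sum of $\varepsilon$-subgradients of the terms (Hiriart-Urruty & Lemaréchal, 1993, Theorem XI.3.1.1). Hence there are $g_i^t\in\mathbb R^M$ with $\sum_ip_ig_i^t=0$ and

$$L_i(\xi)\ge L_i(\xi_t)+\langle g_i^t,\xi-\xi_t\rangle-\varepsilon_t/p_i\qquad\text{for all }\xi. \tag{10}$$

The $M+1<N$ equations $\sum_iv_i=0$ and $\sum_iv_ig_i^t=0$ have a solution $v^t$ with $\|v^t\|_\infty=1$. Pass to a subsequence with $v^t\to v$.

For $|\theta|\le1/(2N)$, the vector $p+\theta v^t$ is a probability vector with coordinates in $[3/(8N),\,2p_i]$. Summing (10) with these weights shows that $\xi_t$ is a $2N\varepsilon_t$-minimizer of $R_{p+\theta v^t}$. By stability, $(\xi_t)$ is minimizing for $R_{p+\theta v}$, and hence so is $(\xi_t')$. Experts 1 and 2 are therefore both Bayes optimal at $p+\theta v$ for every such $\theta$.

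**Step 3: no such segment exists.** The function $T(\theta)=\max_i(p_i+\theta v_i)$ is piecewise affine. On each piece, some line from row 1 agrees with $T$ at infinitely many points, and so coincides with that piece. The same holds for row 2. These two lines have equal intercepts, so they belong to $(1,0)$ and $(2,0)$.

Thus $T(\theta)=p_{1,0}+\theta v_{1,0}$ on the whole interval. Evaluating at $\theta=\pm1/(2N)$ gives

$$|v_i-v_{1,0}|\le2N(p_{1,0}-p_i)<\tfrac12\qquad\text{for all }i.$$

So $\max v-\min v<1$. This contradicts $\sum_iv_i=0$ and $\|v\|_\infty=1$. ■

### A.7. Proofs of Theorem 9 and Corollary 10

By (5), a score minimizes the risk of a positive table $m$ exactly when

$$(F(m_j))_j\in\mathcal A(r),\qquad\text{and}\qquad m_j\in\mathcal U(q_j)\ \text{ whenever }\Psi_j(r)>0. \tag{11}$$

**Necessity of (Q).** Suppose $u,u'\in\mathcal U(q)$ have different distortions. Scale and order them so that $F(u)=F(u')$ and $\min u<\min u'$. Use each as row 1 of a table whose other entries all equal a number strictly between these minima. The two tables share a minimizer, but they share no Bayes expert. So the distortion must be constant on $\mathcal U(q)$.

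Now use any $u\in\mathcal U(q)$ with $\min u=1$ as row 1, and set all other entries to $2$. These tables have the same profiles, so they share one minimizer. Its decoded advice $k$ satisfies $u_k=\min u$ for all such $u$. This proves (Q).

**Necessity of (R).** Choose rows $u^j$ with $F(u^j)=1$ and distortion $d_j$, together with optimal scores $q_j$. For $a\in\mathcal A(r)$, the table with rows $a_ju^j$ has row minima $a_j/d_j$. All these tables share the minimizer $(r,q_1,\dots,q_J)$. Its decoded expert satisfies (R).

**Sufficiency.** Given a score, take $d_j$ and $k_j$ from (Q) for each head. Take $j$ from (R) and output $(j,k_j)$.

Suppose the score is a minimizer for $m$, and put $a_l=F(m_l)$. Any index $l$ supplied by (R) for this $r$ has $\Psi_l(r)>0$. Otherwise we could increase $a_l$ without bound while staying in $\mathcal A(r)$, and $l$ would cease to be a minimizer.

Let $j'$ be the index supplied by (R) for the true distortions $d(m_l)$. It is a Bayes expert. Both $j$ and $j'$ have positive router weight, so (11) and (Q) apply to both rows. Hence

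$$m_{j,k_j}=a_j/d_j\le a_{j'}/d_{j'}=\min m_{j'}=\min m.$$

This proves Theorem 9. ■

**Corollary 10(i).** The concave function $F$ is continuous on positive rows, so $\mathcal D$ is a nondegenerate interval. If finitely many query scores suffice, then (Q) would make $\mathcal D$ finite, which is impossible.

If finitely many router scores suffice, fix $d_0\in\mathcal D$. Two vectors $(a,d_0,\dots,d_0)$ and $(a',d_0,\dots,d_0)$, with $a<a'$ in $\mathcal D$, lie in the same $\mathcal A(r)$. Take distortions $(d_1,d_0,\dots,d_0)$ with $a<d_1<a'$. Index 1 is the only minimizer for the first vector and is not a minimizer for the second. So (R) fails.

**Corollary 10(ii).** If $\nu$ is affine, the conditional risk is $\Phi(s;\nu(m))$. The table $\nu(m)$ is positive and has the same Bayes pairs as $m$. Since $U'>0$, the ratio $\varphi_1/\varphi_0$ has positive derivative, so $(\varphi_0',\varphi_1')$ never vanishes. Query stationarity therefore fixes each row of $\nu(m)$ up to scale. Router stationarity fixes the ratio of the two profiles. A minimizer thus determines $\nu(m)$ up to a common factor, and with it the Bayes pairs.

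If $\nu$ is not affine, some two-point variable $Z\in(0,C]$ has $\mathbb E\nu(Z)\ne\nu(\mathbb EZ)$. Put $b=\nu^{-1}(\mathbb E\nu(Z))$, so that $b\ne\mathbb EZ$. Give one expert the row $(Z,Z)$ and the other the row $(b,b)$. Exchanging the two rows leaves the surrogate risk unchanged, but it changes the unique Bayes expert. No decoder is correct in both cases. ■
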